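\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,hyperref}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newcommand{\opt}{\operatorname{opt}}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\B}{\mathcal B}
\newcommand{\C}{\mathcal C}
\newcommand{\R}{\mathbb R}

\title{Worst-case Error for Online Learning of Smooth Functions\\ in Every Dimension and of Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner predicts the values of an unknown function $f:[0,1]^d\to\R$ at adversarially chosen inputs and pays the sum of the $p$th powers of its errors. We determine the optimal worst-case error over $m$ trials, up to constant factors, for bounded functions with $\|\nabla^kf\|_q\le1$, for all $d,k,p,q$. The main case is the critical exponent $p=d/k<q$. There the error is $\Theta((\log m)^{1-p/2})$ if $d<2k$, $\Theta(\log\log m)$ if $d=2k$, and $\Theta(1)$ if $d>2k$. In particular, Lipschitz functions of $d$ variables can be learned with a bounded sum of $d$th powers of errors exactly when $d\ge3$. This answers a question of Geneson and Zhou (2023) and corrects a recent claim that the sum is always unbounded. We also determine the optimal error for all Besov balls of supercritical smoothness, and for all the multi-variable classes $\F_{q,d}$ of Geneson and Zhou. This settles their question of when $\opt_p(\F_{q,d})$ is finite, of which the case $d=1$ was completed by Xie.

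\emph{Keywords:} online learning, smooth functions, multi-variable functions, Sobolev spaces, worst-case error
\end{abstract}

\section{Introduction}

Suppose that a learner must predict the outcome of an experiment from $d$ control settings, and sees the outcome after each prediction. It has no say in the settings, and it knows only that the outcome depends smoothly on them. How much error must it accumulate, and when can it keep the total bounded forever?

Kimber and Long \cite{kl} studied this question as a real-valued version of the mistake-bound model \cite{littlestone}. Their paper and its successors \cite{long,gz,xie,gsw} deal mainly with one variable and one derivative. In that setting, Xie \cite{xie} completed the list of parameters for which the total error on $[0,1]$ is finite. We solve the problem for any number of variables and derivatives, and we find the growth rate of the error whenever it is unbounded.

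For arbitrary classes, Attias et al.\ \cite{attias} characterized the optimal error by a scaled Littlestone dimension, which is difficult to evaluate. Doron-Arad, Mehalel and Mossel \cite{dmm} bounded this dimension by an entropy integral. That integral diverges in the critical cases, which are our main subject. Regret against arbitrary labels \cite{rs,lgw} is a different quantity, which grows polynomially for the classes considered here.

\subsection{Definitions}

Let $\Omega=[0,1]^d$ and let $\F$ be a class of functions $\Omega\to\R$. An adversary chooses $f\in\F$. In trial $t=0,1,2,\dots$, an algorithm $A$ receives $x_t\in\Omega$, predicts $\hat y_t$, and is told $f(x_t)$. Its error is $e_t=|\hat y_t-f(x_t)|$. As in \cite{kl,gz,xie}, trial $0$ is not charged. For $p>0$, put
\[
\mathscr L_p(A,\F,m)=\sup_{f\in\F}\ \sup_{x_0,\dots,x_m}\ \sum_{t=1}^m e_t^p,
\]
\[
\opt_p(\F,m)=\inf_A\mathscr L_p(A,\F,m),\qquad \opt_p(\F)=\inf_A\sup_m\mathscr L_p(A,\F,m).
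\]
None of our algorithms uses $m$, so each of our $O(1)$ bounds also applies to $\opt_p(\F)$.

Let $\nabla^kf$ be the vector of weak partial derivatives of order $k$, measured in the Euclidean norm. For integers $k,d\ge1$ and $1\le q\le\infty$, the \emph{Sobolev class} is
\[
\W_{k,q,d}=\{f\in W^{k,q}(\Omega):\ f\text{ is continuous},\ \|f\|_\infty\le1,\ \|\nabla^kf\|_q\le1\}.
\]
For example, $\W_{1,\infty,d}$ consists of the $1$-Lipschitz functions $\Omega\to[-1,1]$. The classes shrink as $q$ grows.

The class $\F_q$ of \cite{kl} consists of the absolutely continuous $f:[0,1]\to\R$ with $\|f'\|_q\le1$. The integral $\int|f'|^q$ is called the \emph{$q$-action}. The class $\F_{q,d}$ of \cite{gz} consists of the functions on $\Omega$ whose restriction to every axis-parallel line is in $\F_q$.

We write $a\lesssim b$ for $a=O(b)$. Implied constants may depend on $p$ and on the parameters of the class, but not on $m$, $f$ or the inputs. We assume $m\ge16$, so that $\log\log m\ge1$.

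\subsection{Sobolev Classes}

In one variable, $\opt_p(\F_q)$ is finite exactly when $p,q>1$ \cite{kl,gz,xie}. For $q\ge2$, Long \cite{long} proved that $\opt_1(\F_q,m)=\Theta(\sqrt{\log m})$, and Geneson and Zhou \cite{gz} proved that $\opt_{1+\epsilon}(\F_q)=\Theta(\epsilon^{-1/2})$. For Lipschitz functions of $d$ variables, the latter paper showed that the error is bounded if $p>d$ and is $\Theta(m^{1-p/d})$ if $p<d$. It asked whether the error is finite when $p=d>1$. Our main theorem covers every choice of the parameters.

\begin{thm}\label{main}
Let $k,d\ge1$ be integers, $1\le q\le\infty$, $p>0$, and $\rho=d/k$. If $q\le\rho$, then $\opt_p(\W_{k,q,d},m)=\Theta(m)$. If $q>\rho$, then
\[
\opt_p(\W_{k,q,d},m)=
\begin{cases}
\Theta(m^{1-p/\rho}) & p<\rho,\\
\Theta((\log m)^{1-\rho/2}) & p=\rho,\ d<2k,\\
\Theta(\log\log m) & p=\rho,\ d=2k,\\
\Theta(1) & p=\rho,\ d>2k,\\
\Theta(1) & p>\rho.
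\end{cases}
\]
\end{thm}

The first and last lines are the rates suggested by metric entropy, and the last also follows by combining \cite{dmm} with \cite{bs}. The substance of the theorem is in the three critical lines. They also determine how the error blows up near the threshold.

\begin{cor}\label{blowup}
The value $\opt_p(\W_{k,q,d})$ is finite if and only if $q>\rho$ and either $p>\rho$ or $p=\rho>2$. If $q>\rho$ and $0<\epsilon<1/3$, then, with constants independent of $\epsilon$,
\[
\opt_{\rho+\epsilon}(\W_{k,q,d})=
\begin{cases}
\Theta(\epsilon^{-(1-\rho/2)}) & d<2k,\\
\Theta(\log(1/\epsilon)) & d=2k,\\
\Theta(1) & d>2k.
\end{cases}
\]
\end{cor}

For Lipschitz functions and $p=d$, the error is thus of order $\sqrt{\log m}$ on the line, of order $\log\log m$ in the plane, and bounded when $d\ge3$. This contradicts the endpoint case of Theorem 1.3 in the arXiv version of \cite{dmm}. That theorem asserts that the error is infinite at $p=d$ for every $d$, and the accompanying text gives a logarithmic rate. (Their choice of norm and of cube affects only constants. For $d=1$, a rate of $\log m$ already conflicts with \cite{long}.) Because of this disagreement, we give a separate short proof for Lipschitz functions with $d\ge3$ in Lemma \ref{lip}. The general entropy bound of \cite{dmm} is not affected.

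\subsection{Functions That Are Smooth in Each Variable}

Geneson and Zhou \cite{gz} observed that $\opt_p(\F_{q,d})=\infty$ if $p<d$ or $q=1$. They asked whether it is finite for $p\ge d$ and $1<q<\infty$, and they asked for the growth of $\opt_p(\F_{q,d},m)$. We answer both questions. A new threshold appears when $q<d$.

\begin{thm}\label{slices}
Let $d\ge1$, $1\le q\le\infty$ and $p>0$.
\begin{enumerate}
\item[(a)] If $q=1$, then $\opt_p(\F_{q,d},m)=\Theta(m)$.
\item[(b)] If $1<q<d$, put $\tau=\frac{(d-1)q}{q-1}$. Then $\opt_p(\F_{q,d},m)$ is $\Theta(m^{1-p/\tau})$ for $p<\tau$, and $\Theta(1)$ for $p\ge\tau$.
\item[(c)] If $q=d\ge2$, then $\opt_p(\F_{q,d},m)$ is $\Theta(m^{1-p/d}(\log m)^{p(d-1)/d})$ for $p\le d$, and $\Theta(1)$ for $p>d$.
\item[(d)] If $q>d$, then $\opt_p(\F_{q,d},m)$ has the order given by Theorem \ref{main} with $k=1$.
\end{enumerate}
Consequently, $\opt_p(\F_{q,d})$ is finite in exactly three cases: $1<q<d$ and $p\ge\tau$; $q>1$, $q\ge d$ and $p>d$; and $q>p=d\ge3$.
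\end{thm}

For $d=1$, the last sentence is the characterization in \cite{xie}.

\subsection{Fractional Smoothness}

Let $\B^s_{q,r}$ be the set of restrictions to $\Omega$ of the functions in the unit ball of the Besov space $B^s_{q,r}(\R^d)$; see \cite{triebel}. For $s>d/q$, these functions are continuous and uniformly bounded.

\begin{thm}\label{besov}
Let $s>0$ and $0<q,r\le\infty$, and suppose that $\rho=d/s<q$. Then $\opt_p(\B^s_{q,r},m)$ is $\Theta(m^{1-p/\rho})$ for $p<\rho$ and $\Theta(1)$ for $p>\rho$, while
\[
\opt_\rho(\B^s_{q,r},m)=\Theta\big((\log m)^{\max(0,\,1-\rho/r)}\big).
\]
\end{thm}

H\"older classes of non-integer order have $q=r=\infty$, so their critical error is $\Theta(\log m)$. The same holds for the Zygmund class $\B^1_{\infty,\infty}$, whose metric entropy has the same order as that of the Lipschitz class. Hence the order of the entropy does not determine whether the critical error is finite.

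\subsection{Order of Results}

Section \ref{energy} proves the critical upper bounds for $d\ge2k$. Section \ref{halving} proves the other upper bounds for Sobolev and Besov classes. Section \ref{lower} gives the matching lower bounds and completes the proofs of Theorems \ref{main} and \ref{besov} and Corollary \ref{blowup}. Section \ref{slicesec} proves Theorem \ref{slices}, and Section \ref{discussion} lists open problems.

\section{Upper Bounds at the Critical Exponent for $d\ge2k$}\label{energy}

The algorithm LININT of \cite{kl} predicts with an interpolant of least action, and its analyses \cite{kl,gz,xie} charge each error to an increase in the action. We follow the same plan. The key is to include the quadratic energy $\int|\nabla^kf|^2$ in the action, even though for $d\ge2k$ this energy alone gives no control of the values of $f$.

Let $\C$ be a convex set of continuous functions containing the target $f$, and let $\Phi:\C\to[0,\infty)$ be convex. In trial $t$, the algorithm MININT chooses a minimizer $f_t$ of $\Phi$ among the members of $\C$ that agree with $f$ at $x_0,\dots,x_{t-1}$. It predicts $f_t(x_t)$. Minimizers will exist in each application. Put
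\[
g_t=f_{t+1}-f_t,\qquad \Delta_t=\Phi(f_t)+\Phi(f_{t+1})-2\Phi\Big(\frac{f_t+f_{t+1}}2\Big)\ge0.
\]

\begin{lem}\label{telescope}
The function $g_t$ vanishes at $x_0,\dots,x_{t-1}$, and $|g_t(x_t)|=e_t$. Moreover, $\sum_t\Delta_t\le\Phi(f)$.
\end{lem}

\begin{proof}
The first sentence is immediate. The midpoint of $f_t$ and $f_{t+1}$ is a candidate in trial $t$, so its energy is at least $\Phi(f_t)$. Thus $\Delta_t\le\Phi(f_{t+1})-\Phi(f_t)$. Now sum over $t$ and use $0\le\Phi(f_t)\le\Phi(f)$.
\end{proof}

This already settles the Lipschitz case in three or more dimensions.

\begin{lem}\label{lip}
If $d\ge3$, then $\opt_d(\W_{1,\infty,d})<\infty$.
\end{lem}

\begin{proof}
Take $\C=\W_{1,\infty,d}$ and $\Phi(g)=\int_\Omega(g^2+|\nabla g|^2)$. In the uniform norm, $\C$ is compact and $\Phi$ is lower semicontinuous, so minimizers exist. The parallelogram law gives $\Phi(g_t)=2\Delta_t$.

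The function $g_t$ is $2$-Lipschitz, so $|g_t|\ge e_t/2$ within distance $e_t/4$ of $x_t$. Since $e_t\le2$, this part of $\Omega$ has volume $\gtrsim e_t^d$. The Sobolev inequality gives
\[
\Phi(g_t)\gtrsim\|g_t\|_{2d/(d-2)}^2\gtrsim e_t^2\,(e_t^d)^{(d-2)/d}=e_t^d .
\]
Therefore $\sum_te_t^d\lesssim\sum_t\Delta_t\le2$.
\end{proof}

For the rest of this section, assume $2\le\rho=d/k<q$. We may take $q<\infty$, because lowering $q$ enlarges the class. Run MININT with
\[
\C=W^{k,q}(\Omega),\qquad \Phi(g)=\int_\Omega\big(g^2+|\nabla^kg|^2+|\nabla^kg|^q\big).
\]
The space $\C$ is reflexive, and point evaluations on it are continuous because $kq>d$. The functional $\Phi$ is convex, continuous and coercive, so minimizers exist. Clarkson's inequality states that for Euclidean vectors $a,b$ and any $q\ge2$,
\begin{equation}\label{clarkson}
|a|^q+|b|^q-2\Big|\frac{a+b}2\Big|^q\ge2^{1-q}|a-b|^q .
\end{equation}
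Every $f\in\W_{k,q,d}$ has $\Phi(f)\le3$. With $\delta_t=\Delta_t/3$, we therefore have
\begin{equation}\label{budget}
\sum_t\delta_t\le1,\qquad \Phi(g_t)\lesssim\delta_t .
\end{equation}

We use Sobolev's integral representation \cite[Sections 4.1--4.2]{brenner}. For a cube $Q$ and $g\in W^{k,1}(Q)$, there is a polynomial $P_Qg$ of degree less than $k$ such that
\begin{equation}\label{rep}
\|P_Qg\|_{L^\infty(Q)}\lesssim\frac1{|Q|}\int_Q|g|,\qquad
|g(x)-P_Qg(x)|\lesssim\int_Q|x-y|^{k-d}\,|\nabla^kg(y)|\,dy
\end{equation}
for almost every $x\in Q$. The constants depend only on $k$ and $d$. Part (a) of the next lemma is a Gagliardo--Nirenberg inequality, and part (b) is a local form of the inequalities of Brezis, Gallou\"et and Wainger \cite{bg,bw}.

\begin{lem}\label{pointwise}
Let $0<\delta\le1$ and $\Phi(g)\lesssim\delta$.
\begin{enumerate}
\item[(a)] If $d>2k$, then $\|g\|_\infty^\rho\lesssim\delta$.
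\item[(b)] If $d=2k$, then $\|g\|_\infty^2\lesssim\delta\log(2+1/\delta)$, and for every cube $Q\subseteq\Omega$,
\[
\|g-P_Qg\|_{L^\infty(Q)}^2\lesssim\delta\log(2+|Q|/\delta).
\]
\end{enumerate}
\end{lem}

\begin{proof}
Split the second integral in \eqref{rep} at $|x-y|=h$, where $h=\delta^{1/d}$. Since $k>d/q$, H\"older's inequality bounds the inner part by a constant times
\[
\|\nabla^kg\|_q\,h^{k-d/q}\lesssim\delta^{1/q}h^{k-d/q}=\delta^{k/d}.
\]
By Cauchy--Schwarz, the outer part, if nonempty, is at most a constant times
\[
\delta^{1/2}\Big(\int_h^{\operatorname{diam}Q}u^{2k-d-1}\,du\Big)^{1/2}.
\]
If $d>2k$, this is $\lesssim\delta^{1/2}h^{k-d/2}=\delta^{k/d}$. If $d=2k$, it is $\lesssim(\delta\log(2+|Q|/\delta))^{1/2}$. For the bounds on $\|g\|_\infty$, take $Q=\Omega$ and add $\|P_\Omega g\|_\infty\lesssim\|g\|_2\lesssim\delta^{1/2}\le\delta^{k/d}$.
\end{proof}

When $d=2k$, the bound on $\|g_t\|_\infty$ yields only $O(\log m)$. To gain a second logarithm, we use the fact that $g_t$ vanishes at all earlier inputs.

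\begin{thm}\label{upperhigh}
Let $2\le\rho<q$ and $f\in\W_{k,q,d}$. For every set $I$ of at most $m$ trials, MININT satisfies $\sum_{t\in I}e_t^\rho\lesssim1$ if $d>2k$, and $\sum_{t\in I}e_t^2\lesssim\log\log m$ if $d=2k$.
\end{thm}

\begin{proof}
The case $d>2k$ follows from \eqref{budget} and Lemma \ref{pointwise}(a). Let $d=2k$. Let $D$ be the dimension of the space of polynomials of degree less than $k$, and put $L=\log m$ and $\theta=D/2+2$.

A trial with $\delta_t\le m^{-2}$ has $e_t^2\lesssim\delta_t^{1/2}\le1/m$ by Lemma \ref{pointwise}(b). These trials contribute $O(1)$. The other trials fall into $O(L)$ groups
\[
I_\delta=\{t\in I:\ \max(m^{-2},\delta/2)<\delta_t\le\delta\},\qquad \delta\in\{1,\tfrac12,\tfrac14,\dots\},\quad\delta>m^{-2}.
\]
We claim that
\begin{equation}\label{group}
\sum_{t\in I_\delta}e_t^2\lesssim|I_\delta|\,\delta\log L+\frac1L .
\end{equation}
Since $\sum_\delta|I_\delta|\delta\le2$ by \eqref{budget}, the theorem follows by summing \eqref{group} over the groups.

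If $\delta L^\theta\ge1$, then Lemma \ref{pointwise}(b) gives $e_t^2\lesssim\delta\log L$ for all $t\in I_\delta$, which proves \eqref{group}. Otherwise, divide $\Omega$ into $O(1/(\delta L^\theta))$ congruent cubes of volume at most $\delta L^\theta$. By Lemma \ref{pointwise}(b), there is a constant $C\ge1$ such that for each of these cubes $Q$ and each $t\in I_\delta$,
\[
\|g_t-P_Qg_t\|_{L^\infty(Q)}\le\omega:=C\sqrt{\delta\log L},\qquad \|g_t\|_\infty\le C\sqrt{\delta L}.
\]
Call $t\in I_\delta$ \emph{bad} if $e_t>3\omega$. The trials that are not bad contribute $O(|I_\delta|\delta\log L)$.

Suppose that $t<t'$ are bad and that $x_t,x_{t'}\in Q$. By Lemma \ref{telescope}, $|g_t(x_t)|>3\omega$ and $g_{t'}(x_t)=0$. Hence
\[
\|P_Qg_t-P_Qg_{t'}\|_{L^\infty(Q)}>\omega .
\]
All these polynomials have norm $O(\omega\sqrt L)$ in $L^\infty(Q)$. In a $D$-dimensional normed space, an $\omega$-separated subset of a ball of radius $R$ has at most $(1+2R/\omega)^D$ points. So each cube contains the inputs of $O(L^{D/2})$ bad trials. Each bad trial has $e_t^2\lesssim\delta L$, so together they contribute at most a constant times
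\[
\frac1{\delta L^\theta}\cdot L^{D/2}\cdot\delta L=\frac1L .
\]
This proves \eqref{group}.
\end{proof}

\section{Upper Bounds for Besov Classes and for $d<2k$}\label{halving}

The entropy integral of \cite{dmm} charges the learner for the whole class at every scale, which costs $\log m$ at the critical exponent. However, a single function cannot be maximally complicated at every scale. We therefore use a bound that depends on the target. The algorithm runs weighted halving \cite{littlestone,lw} at all scales. It reconciles the scales by intersecting intervals, in the spirit of Lepski's method \cite{lepski} and the multiscale aggregation of \cite{dg}.

For each integer $i\ge0$, let $G_i$ be a countable indexed family of functions on $\Omega$, with positive weights $w_i$ of total at most $1$. Define
\[
K_i(f)=\inf\{\log_2(1/w_i(g)):\ g\in G_i,\ \|f-g\|_\infty\le2^{-i}\}.
\]

\begin{lem}\label{occam}
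There is an algorithm with the following property. Suppose that $\|f\|_\infty\le1$ and that every $K_i(f)$ is finite. Then for all $p>0$, all $n\ge1$, and every set $I$ of at most $m$ trials,
\[
\sum_{t\in I}e_t^p\lesssim m2^{-np}+\sum_{i=0}^n2^{-ip}K_i(f).
\]
\end{lem}

\begin{proof}
In trial $t$, let $V_i$ consist of the members of $G_i$ that are within $2^{-i}$ of $f$ at all earlier inputs. Let $\mu_i$ be a weighted median of the values $g(x_t)$ for $g\in V_i$, and let $J_i=[\mu_i-2^{-i},\mu_i+2^{-i}]$. Choose a point that lies in every nonempty intersection $J_0\cap\dots\cap J_i$. Such a point exists by compactness. Predict this point, clipped to $[-1,1]$. Clipping does not increase the error, and it ensures that $e_t\le2$.

Whenever $f(x_t)\notin J_i$, the set $V_i$ loses at least half of its weight. A function within $2^{-i}$ of $f$ everywhere is never removed, so this happens at most $K_i(f)$ times. If $f(x_t)\in J_0\cap\dots\cap J_i$, then the chosen point is in $J_i$, and so $e_t\le2^{1-i}$. Thus at most $K_0(f)+\dots+K_i(f)$ trials have $e_t>2^{1-i}$. It follows that
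\[
\sum_{t\in I}e_t^p\le m2^{(1-n)p}+\sum_{i=1}^n2^{(2-i)p}\sum_{j=0}^iK_j(f).
\]
Exchanging the two sums proves the lemma.
\end{proof}

We need four standard facts about Besov spaces. In the first three, $0<q,r\le\infty$ and $s>d/q$.

\begin{enumerate}
\item[(B1)] \emph{Entropy} (\cite{bs}, \cite[Section 3.3]{et}). For $0<\epsilon\le1$, the class $\B^s_{q,r}$ is covered by $\exp(O(\epsilon^{-d/s}))$ balls of radius $\epsilon$ in the uniform norm.

\item[(B2)] \emph{Real interpolation} \cite[Section 2.4.2]{triebel}. For $\gamma>0$, we have $(B^{s-\gamma}_{q,r},B^{s+\gamma}_{q,r})_{1/2,r}=B^s_{q,r}$. In particular, for each $f\in\B^s_{q,r}$ there are numbers $c_j\ge0$ with $\|(c_j)\|_{\ell_r}\lesssim1$ such that
\[
f\in c_j\big(2^{-j\gamma}\B^{s-\gamma}_{q,r}+2^{j\gamma}\B^{s+\gamma}_{q,r}\big)\qquad\text{for all }j\ge0.
\]

\item[(B3)] \emph{Atoms} \cite{fj}. For fixed $\varphi\in C_c^\infty((0,1)^d)$, finitely many reals $\beta_j$, and any signs,
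\[
\Big\|\sum_{j\ge0}\beta_j2^{-js}\sum_{v\in\{0,\dots,2^j-1\}^d}\pm\varphi(2^jx-v)\Big\|_{B^s_{q,r}}\lesssim\|(\beta_j)\|_{\ell_r}.
\]
No vanishing moments are needed, because $s>d\max(0,1/q-1)$.

\item[(B4)] \emph{Embeddings} \cite[Sections 2.3.2, 2.3.8, 2.5.6, 2.5.8]{triebel}. For $1<u<\infty$, the space $W^{k,u}(\R^d)$ embeds in $B^k_{u,\max(u,2)}(\R^d)$. For $0<u<1$, we have $\|f\|_{B^k_{u,2}}\lesssim\sum_{|\alpha|\le k}\|\partial^\alpha f\|_{h^u}$. Here $h^u=F^0_{u,2}$ is the local Hardy space. Its quasi-norm is $\|\sup_{0<a<1}|\chi_a*g|\|_u$, where $\chi_a=a^{-d}\chi(\cdot/a)$ for a fixed $\chi\in C_c^\infty$ of integral $1$.
\end{enumerate}

\begin{lem}\label{upperbesov}
Let $\rho=d/s<q$. There is an algorithm for $\B^s_{q,r}$ such that, for every set $I$ of at most $m$ trials, $\sum_{t\in I}e_t^p$ satisfies the upper bounds in Theorem \ref{besov}.
\end{lem}

\begin{proof}
After dividing the target by a constant, we may assume $\|f\|_\infty\le1$. Fix $0<\gamma<s-d/q$, and let
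\[
A_j=2^{j(s-\gamma)}\B^{s-\gamma}_{q,r}+2^{j(s+\gamma)}\B^{s+\gamma}_{q,r}\qquad(j\ge0).
\]
By (B1), each summand has a $\frac12$-net of size $\exp(O(2^{jd}))$ in the uniform norm. So $A_j$ has a $1$-net $N_j$ with $\log|N_j|\lesssim2^{jd}$. Let $G_i$ consist of the functions $2^{-i}g$ for $j\ge0$ and $g\in N_j$, with weights $2^{-j-1}/|N_j|$.

By (B2), $f\in c_j2^{-js}A_j$ for all $j$. Let $j(i)$ be the least $j\ge0$ with $c_j2^{-js}\le2^{-i}$. The set $A_j$ is closed under multiplication by numbers in $[0,1]$, so $f\in2^{-i}A_{j(i)}$. Since $c_j\lesssim1$, we also have $2^{j(i)s}\lesssim2^i$. Hence
\[
K_i(f)\lesssim2^{j(i)d}\lesssim2^{i\rho}.
\]
Apply Lemma \ref{occam} with $n=\lceil(\log_2m)/\rho\rceil$. This gives the stated bounds for $p\ne\rho$.

Now let $p=\rho$, so that $m2^{-np}\le1$. The indices $i$ with $j(i)=0$ contribute $O(1)$. If $j(i)=j\ge1$, then $2^{-i}<c_{j-1}2^{-(j-1)s}$ by minimality. Summing a geometric series, we get
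\[
\sum_{i:\,j(i)=j}2^{-i\rho}K_i(f)\lesssim2^{jd}\big(c_{j-1}2^{-(j-1)s}\big)^\rho\lesssim c_{j-1}^\rho .
\]
At most $n+1$ values of $j$ occur for $0\le i\le n$. Since $\|(c_j)\|_{\ell_r}\lesssim1$, H\"older's inequality bounds the total by $O(n^{\max(0,1-\rho/r)})$.
\end{proof}

\begin{lem}\label{embed}
If $q>\rho=d/k$, then there are $u\in(\rho,\infty)$ and a constant $C$ such that $\W_{k,q,d}\subseteq C\,\B^k_{u,\max(u,2)}$. If $\rho<2$, we can take $u<2$.
\end{lem}

\begin{proof}
If $q>1$, choose $\max(1,\rho)<u<q$, with $u<2$ if $\rho<2$. The class $\W_{k,q,d}$ is bounded in $W^{k,u}(\Omega)$. Extend its members to $\R^d$ by Stein's extension theorem \cite[Chapter VI]{stein}, and apply (B4).

If $q=1$, then $\rho<1$, and we choose $\rho<u<1$. Extend $f$ and multiply by a cutoff, to obtain a function supported in a fixed ball with $W^{k,1}(\R^d)$ norm $O(1)$. Let $g$ be one of its derivatives of order at most $k$. The function $\sup_{0<a<1}|\chi_a*g|$ is supported in a fixed ball. By the Hardy--Littlewood maximal inequality, it exceeds $\lambda$ on a set of measure $O(1/\lambda)$. Since $u<1$, its $L^u$ quasi-norm is $O(1)$, and (B4) applies.
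\end{proof}

Combining Lemmas \ref{upperbesov} and \ref{embed} gives the remaining upper bounds for $q>\rho$.

\begin{thm}\label{upperlow}
Let $q>\rho=d/k$. There is an algorithm for $\W_{k,q,d}$ such that, for every set $I$ of at most $m$ trials, $\sum_{t\in I}e_t^p$ is $O(m^{1-p/\rho})$ if $p<\rho$, is $O(1)$ if $p>\rho$, and is $O((\log m)^{1-\rho/2})$ if $p=\rho<2$.
\end{thm}

\section{Matching Lower Bounds}\label{lower}

Most of our adversaries fix the inputs in advance and choose the target at random.

\begin{lem}\label{signs}
Fix $x_0,\dots,x_m$, and let $f\in\F$ be determined by independent uniform signs $\xi_1,\dots,\xi_m$. Suppose that $f(x_0)$ does not depend on the signs. Suppose also that $f(x_t)=u_t+\xi_ta_t$ for $t\ge1$, where $u_t$ and $a_t$ depend only on $\xi_1,\dots,\xi_{t-1}$. Then $\opt_p(\F,m)\ge\frac12\sum_{t=1}^m\mathbb E|a_t|^p$.
\end{lem}

\begin{proof}
The signs $\xi_1,\dots,\xi_{t-1}$ determine $\hat y_t$, $u_t$ and $a_t$. At least one of the two values of $\xi_t$ gives $e_t\ge|a_t|$. Take expectations and sum over $t$.
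\end{proof}

Let $b\ge2$ be an even integer. The cubes of \emph{generation} $j$ are the $b^{jd}$ grid cubes of side $b^{-j}$ in $\Omega$. Let $z$ be the center of $\Omega$, and let $\varphi\in C_c^\infty((0,1)^d)$. For a cube $Q=v+b^{-j}\Omega$ of generation $j$, put $\varphi_Q(x)=\varphi(b^j(x-v))$, and let $\xi_Q$ be an independent uniform sign.

The adversary queries $x_0=0$ and then the centers of the cubes of generations $0,1,\dots,n-1$, in order of generation. This takes at most $b^{nd}$ charged trials. Because $b$ is even, the center of a cube is a grid vertex in every later generation. Hence \emph{$\varphi_Q$ vanishes at every input that precedes the center of $Q$}, and it equals $\varphi(z)$ at that center.

Fix $\psi\in C^\infty(\R^d)$ with $\psi(x)=1$ for $|x|\le1/8$ and $\psi(x)=0$ for $|x|\ge1/4$. Below, $c>0$ denotes a sufficiently small constant. The two targets $\pm c\psi(x-z)$ force a constant error in one trial. This proves all the lower bounds of constant order, and it lets us assume that $m$ is large.

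\begin{lem}\label{easylower}
The lower bounds in Theorem \ref{besov} hold. So do those in Theorem \ref{main} for $p<\rho<q$ and for $q\le\rho$.
\end{lem}

\begin{proof}
Take $b=2$, $n=\lfloor(\log_2m)/d\rfloor$, $\varphi(x)=\psi(x-z)$, and
\[
f=\sum_{j=0}^{n-1}\beta_j2^{-js}\sum_{Q\text{ of generation }j}\xi_Q\varphi_Q .
\]
If $f$ lies in the class for all signs, Lemma \ref{signs} gives the lower bound $\frac12\sum_j\beta_j^p2^{j(d-sp)}$.

For $p<\rho$, take $\beta_{n-1}=c$ and all other $\beta_j=0$. Then $f\in\B^s_{q,r}$ by (B3). If $s=k$, then also $f\in\W_{k,\infty,d}$, since the supports are disjoint. The bound is $\gtrsim m^{1-p/\rho}$. For $p=\rho$, take $\beta_j=cn^{-1/r}$ for all $j$. Then $f\in\B^s_{q,r}$ by (B3), and the bound is $\gtrsim n^{1-\rho/r}$.

Finally, let $q\le d/k$. The functions $c\psi(2^jx)$ with $0\le j<2^m$ lie in $\W_{k,q,d}$, because their $k$th derivatives have $L^q$ norm $O(c2^{j(k-d/q)})$. They agree at $x_0=0$. At the input $(2^{-i-3},0,\dots,0)$, the value is $c$ if $j\le i$, and $0$ otherwise. The adversary performs a binary search on $j$ and forces an error of at least $c/2$ in each of $m$ trials.
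\end{proof}

At the critical exponent, we need a target with bounded $k$th derivatives. The derivatives of the partial sums form a martingale, and we stop adding bumps wherever this martingale becomes large. Long's one-variable adversary \cite{long} keeps its slopes bounded in a related way.

\begin{lem}\label{stopping}
Suppose that $|\nabla^k\varphi|\le1$, that $\nabla^k\varphi$ is $b$-Lipschitz, and that $n\|\nabla^k\varphi\|_2^2\le1$. Then, for $\rho=d/k$,
\[
\opt_\rho(\W_{k,\infty,d},\,b^{nd})\gtrsim n\,|\varphi(z)|^\rho,
\]
with a constant depending only on $k$ and $d$.
\end{lem}

\begin{proof}
Let $\lambda=2\sqrt d+2$ and $F_0=0$. Call a cube $Q$ of generation $j$ \emph{active} if $|\nabla^kF_j|\le\lambda$ throughout $Q$, and define
\[
F_{j+1}=F_j+b^{-jk}\sum_{Q\text{ active of generation }j}\xi_Q\varphi_Q .
\]
By induction, $|\nabla^kF_j|\le\lambda+1$ everywhere. Since $F_n$ vanishes near $\partial\Omega$, integrating $k$ times in the first variable gives $|F_n|\le\lambda+1$. So $f=F_n/(\lambda+1)$ lies in $\W_{k,\infty,d}$.

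We show that most cubes are active. Generation $i$ adds a $b^{i+1}$-Lipschitz function to the $k$th derivative. Thus $\nabla^kF_j$ is $2b^j$-Lipschitz, and it varies by at most $2\sqrt d$ on a cube of generation $j$. It follows that $|\nabla^kF_j|>2$ throughout each inactive cube of that generation. On the other hand, each increment $F_{i+1}-F_i$ has mean zero given the earlier signs, so
\[
\mathbb E\|\nabla^kF_j\|_2^2=\sum_{i<j}\mathbb E\|\nabla^k(F_{i+1}-F_i)\|_2^2\le j\|\nabla^k\varphi\|_2^2\le1 .
\]
Hence the expected fraction of inactive cubes in each generation is at most $1/4$.

At the center $z_Q$ of a cube $Q$ of generation $j$,
\[
(\lambda+1)f(z_Q)=F_j(z_Q)+\xi_Q\,b^{-jk}\varphi(z)\,\mathbf 1[Q\text{ is active}].
\]
Lemma \ref{signs} applies. Since $k\rho=d$, it gives the lower bound
\[
\frac12\sum_{j=0}^{n-1}\frac34\,b^{jd}\Big(\frac{b^{-jk}|\varphi(z)|}{\lambda+1}\Big)^\rho=\frac{3n|\varphi(z)|^\rho}{8(\lambda+1)^\rho}.\qedhere
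\]
\end{proof}

\begin{lem}\label{critlower}
We have $\opt_\rho(\W_{k,\infty,d},m)\gtrsim(\log m)^{1-\rho/2}$ if $d<2k$, and $\opt_2(\W_{k,\infty,d},m)\gtrsim\log\log m$ if $d=2k$.
\end{lem}

\begin{proof}
If $d<2k$, apply Lemma \ref{stopping} with $b=2$, $n=\lfloor(\log_2m)/d\rfloor$ and $\varphi(x)=cn^{-1/2}\psi(x-z)$.

If $d=2k$, we use a smooth version of Moser's logarithmic bump \cite{moser}. For an integer $\ell\ge1$, put
\[
b=2^\ell,\qquad n=4^{k\ell},\qquad \varphi(x)=\frac c{\sqrt{n\ell}}\sum_{i=0}^{\ell-1}\psi\big(2^i(x-z)\big).
\]
The derivatives of the $i$th summand vanish outside the annulus $2^{-i-3}<|x-z|<2^{-i-2}$, and these annuli are disjoint. Hence $|\nabla^k\varphi|\lesssim c\,2^{k\ell}/\sqrt n=c$, and likewise $|\nabla^{k+1}\varphi|\lesssim cb$. Since $d=2k$, dilation preserves $\|\nabla^k\psi\|_2$, so $n\|\nabla^k\varphi\|_2^2=c^2\|\nabla^k\psi\|_2^2$.

Lemma \ref{stopping} therefore applies with a constant $c$ independent of $\ell$. It forces a total error $\gtrsim n\varphi(z)^2=c^2\ell$ within $2^{d\ell4^{k\ell}}$ trials. The largest $\ell$ for which this number is at most $m$ satisfies $\ell\gtrsim\log\log m$.
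\end{proof}

\begin{proof}[Proof of Theorems \ref{main} and \ref{besov}]
The upper bounds are Theorems \ref{upperhigh} and \ref{upperlow} and Lemma \ref{upperbesov}. When $q\le\rho$, the learner simply predicts $0$. The lower bounds are Lemmas \ref{easylower} and \ref{critlower}, together with the inclusion $\W_{k,\infty,d}\subseteq\W_{k,q,d}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{blowup}]
The first statement follows from Theorem \ref{main}, since our algorithms do not use $m$. For the second, let $\Lambda(m)$ be the critical rate in Theorem \ref{main}, and let $M=\lceil\exp(1/\epsilon)\rceil$. We must show that $\opt_{\rho+\epsilon}(\W_{k,q,d})=\Theta(\Lambda(M))$.

The adversary can force $\sum_{t=1}^Me_t^\rho\gtrsim\Lambda(M)$. By the power mean inequality,
\[
\sum_{t=1}^Me_t^{\rho+\epsilon}\ge M^{-\epsilon/\rho}\Big(\sum_{t=1}^Me_t^\rho\Big)^{1+\epsilon/\rho}\gtrsim\Lambda(M).
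\]

Conversely, run the algorithm of Theorem \ref{upperhigh} or \ref{upperlow} on any finite sequence, and sort its errors as $a_1\ge a_2\ge\cdots$. Those theorems apply to arbitrary sets of trials, so $\sum_{i\le m}a_i^\rho\lesssim\Lambda(m)$ for all $m\ge16$. In particular, $a_i^\rho\lesssim i^{-1/2}$. Using $\Lambda(M^{j+1})\le(j+1)\Lambda(M)$, we get for each $j\ge0$
\[
\sum_{M^j\le i<M^{j+1}}a_i^{\rho+\epsilon}\lesssim M^{-j\epsilon/(2\rho)}\Lambda(M^{j+1})\le(j+1)\exp\Big(-\frac j{2\rho}\Big)\Lambda(M).
\]
The sum over $j$ is $O(\Lambda(M))$.
\end{proof}

\section{Online Learning of $\F_{q,d}$}\label{slicesec}

Each $f\in\F_{q,d}$ varies by at most $1$ along an axis-parallel line, so $|f-f(x_0)|\le d$. After trial $0$, the learner may therefore subtract $f(x_0)$ and assume that the target lies in
\[
\C=\{f\in\F_{q,d}:\ \|f\|_\infty\le d\}.
\]
If $q>1$, the members of $\C$ are uniformly H\"older continuous with exponent $\alpha=1-1/q$. By Fubini's theorem, they lie in $W^{1,q}(\Omega)$ and satisfy $\|\partial_if\|_q\le1$.

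The new work is in the range $1<q\le d$, where the corresponding Sobolev class has linear error. Assume this range for the next two lemmas, and put $\tau=(d-1)/\alpha$. Run MININT on $\C$ with
\[
\Phi(g)=\int_\Omega\Big(g^2+\sum_{i=1}^d|\partial_ig|^q\Big).
\]
In the uniform norm, the convex set $\C$ is compact and $\Phi$ is lower semicontinuous, so minimizers exist. Put $\delta_t=\Delta_t/(d^2+d)$. Then $\sum_t\delta_t\le1$ by Lemma \ref{telescope}.

\begin{lem}\label{sliceupper}
If $1<q<d$, then $e_t^\tau\lesssim\delta_t$. If $q=d$, then $e_t^d\lesssim\delta_t\log^{d-1}(2+1/\delta_t)$, where the right side is read as $0$ when $\delta_t=0$.
\end{lem}

\begin{proof}
Write $g=g_t$, $\delta=\delta_t$ and $\kappa=\max(2,q)$. The first term of $\Phi$ gives $\|g\|_2^2\lesssim\delta$, so we may assume $\delta>0$. Fix $x\in\Omega$, and let $B_h=\{y\in\Omega:|y-x|\le h\}$. We claim that
\begin{equation}\label{morrey}
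\int_{B_h}|\partial_ig|^q\lesssim h^{d-1}\min\big(1,\delta/h^{d-1}\big)^{q/\kappa}.
\end{equation}

Let $w=|\partial_if_t|+|\partial_if_{t+1}|$. Integrating first along lines in direction $i$ gives $\int_{B_h}w^q\lesssim h^{d-1}$. Since $|\partial_ig|\le w$, this is the first of the two bounds in \eqref{morrey}. If $q\ge2$, the second follows from \eqref{clarkson}, which gives $\|\partial_ig\|_q^q\lesssim\delta$.

If $q<2$, we combine a weighted quadratic estimate with H\"older's inequality, as Xie \cite{xie} does in one variable. Between two reals $a$ and $b$, the second derivative of $|\cdot|^q$ is at least $q(q-1)(|a|+|b|)^{q-2}$. So the left side of \eqref{clarkson} is $\gtrsim(a-b)^2(|a|+|b|)^{q-2}$. This gives $\int_{\{w>0\}}|\partial_ig|^2w^{q-2}\lesssim\delta$, and hence
\[
\int_{B_h}|\partial_ig|^q\le\Big(\int_{\{w>0\}}|\partial_ig|^2w^{q-2}\Big)^{q/2}\Big(\int_{B_h}w^q\Big)^{1-q/2}\lesssim\delta^{q/2}h^{(d-1)(1-q/2)}.
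\]
This proves \eqref{morrey}.

Split $B_H$ into dyadic annuli, and apply H\"older's inequality and \eqref{morrey} on each. We obtain
\begin{equation}\label{annuli}
\int_{B_H}\frac{|\nabla g(y)|}{|x-y|^{d-1}}\,dy\lesssim\sum_hh^{1-d}\int_{B_h}|\nabla g|\lesssim\sum_hh^\alpha\min\big(1,\delta/h^{d-1}\big)^{1/\kappa},
\end{equation}
where $h$ ranges over $H,H/2,H/4,\dots$.

Suppose that $q<d$. Then $\tau>q$, and if $q<2$ then also $\tau\ge q/(q-1)>2$. So $\tau>\kappa$, that is, $\alpha<(d-1)/\kappa$. The terms in \eqref{annuli} therefore decay geometrically on both sides of $h=\delta^{1/(d-1)}$, and their sum is $O(\delta^{1/\tau})$. Taking $H=\sqrt d$ and using \eqref{rep} with $k=1$, we get $\|g\|_\infty\lesssim\delta^{1/2}+\delta^{1/\tau}\lesssim\delta^{1/\tau}$.

Suppose that $q=d$. With $H=\delta^{1/(d-1)}$, the bound \eqref{annuli} is $O(H^\alpha)=O(\delta^{1/d})$. By H\"older's inequality, the same integral over $\Omega\setminus B_H$ is
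\[
\lesssim\|\nabla g\|_d\log^{1-1/d}(2+1/H)\lesssim\delta^{1/d}\log^{1-1/d}(2+1/\delta).
\]
Again \eqref{rep} gives the required bound on $e_t\le\|g\|_\infty$.
\end{proof}

For the lower bound, we place bumps so that every axis-parallel line meets few of them.

\begin{lem}\label{slicelower}
For large $m$, we have $\opt_p(\F_{q,d},m)\gtrsim m^{1-p/\tau}$ if $1<q<d$, and $\opt_p(\F_{q,d},m)\gtrsim m^{1-p/d}(\log m)^{p(d-1)/d}$ if $q=d$.
\end{lem}

\begin{proof}
For an integer $b\ge8$, let $M=b^d+1$, $h=1/M$ and $N=M^{d-1}$. Choose the largest $b$ with $N\le m$, so that $N=\Theta(m)$. Let
\[
Z=\big\{hv:\ v\in\{1,\dots,M\}^d,\ v_1+bv_2+\dots+b^{d-1}v_d\equiv0\pmod M\big\}.
\]
Since $b$ is invertible modulo $M$, any $d-1$ coordinates of $v$ determine the remaining one. So $|Z|=N$, and deleting any coordinate maps $Z$ injectively into $h\mathbb Z^{d-1}$.

Distinct points of $Z$ are at $\ell_\infty$ distance at least $bh$. Indeed, let $v$ be an integer vector that satisfies the congruence and has $|v_i|<b$ for all $i$. Then $|\sum_ib^{i-1}v_i|<M$, so this sum is $0$. Reducing modulo $b$ repeatedly shows that $v=0$.

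Fix $x_0\in Z$, and consider the target
\[
f(x)=\sum_{y\in Z\setminus\{x_0\}}\xi_y\,u(x-y),
\]
where $u(0)=a$ and $u(x)=0$ for $|x|_\infty\ge bh/2$. The summands are nonzero on disjoint sets. If $f\in\F_{q,d}$ for all signs, then querying the points of $Z$ gives $\opt_p(\F_{q,d},m)\gtrsim Na^p$ by Lemma \ref{signs}. It remains to choose $u$.

If $q<d$, take $u(x)=a\max(0,1-2|x|_\infty/h)$ with $a=h^\alpha/2=N^{-1/\tau}/2$. On any axis-parallel line, at most one summand is not identically zero, and its $q$-action there is at most $(2a)^qh^{1-q}=1$.

If $q=d$, let $L=\log(b/2)=\Theta(\log m)$ and take
\[
u(x)=\frac aL\max\Big(0,\ \log\frac{bh}{2\max(h,|x|_\infty)}\Big).
\]
Consider an axis-parallel line at $\ell_\infty$ distance $w$ from $y$. The $d$-action of $u(\cdot-y)$ on this line is $0$ if $w\ge bh/2$. Otherwise it is at most
\[
(a/L)^d\int_\R\max(h,w,|\sigma|)^{-d}\,d\sigma\lesssim(a/L)^d\max(h,w)^{1-d}.
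\]
By injectivity of the projection, $O(2^{j(d-1)})$ points of $Z$ lie within $2^jh$ of the line, for each $j\ge0$. So each of the $O(L)$ dyadic ranges of $\max(h,w)$ contributes $O((a/L)^dh^{1-d})$. The $d$-action of $f$ on the line is therefore $O(a^dL^{1-d}N)$, and we may take $a=c(L^{d-1}/N)^{1/d}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{slices}]
Since $\W_{1,\infty,d}\subseteq\F_{q,d}$, the error is always at least a positive constant.

(a) Predicting $f(x_0)$ gives $e_t\le d$. For the lower bound, use the ramps $\max(0,\min(1,2-2^j\sigma))$ with $0\le j<2^m$, where $\sigma$ is the first coordinate. They lie in $\F_{1,d}$. At $\sigma=2^{-i}$ the value is $1$ if $j\le i$, and $0$ otherwise. As in \cite{kl}, binary search forces an error of at least $1/2$ in every trial.

(b) Lemma \ref{sliceupper} gives $\sum_te_t^\tau\lesssim1$. This implies the upper bound for $p\ge\tau$, and H\"older's inequality gives it for $p<\tau$. Lemma \ref{slicelower} gives the lower bound.

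(c) For $p>d$, Lemma \ref{sliceupper} gives $e_t^p\lesssim\delta_t$, so the error is bounded. For $p=d$, a trial with $\delta_t\le m^{-2}$ has $e_t^d\lesssim1/m$, and any other trial has $e_t^d\lesssim\delta_t(\log m)^{d-1}$. So the total is $O((\log m)^{d-1})$. H\"older's inequality handles $p<d$, and Lemma \ref{slicelower} gives the lower bound.

(d) We have $\W_{1,\infty,d}\subseteq\C\subseteq d\,\W_{1,q,d}$, so Theorem \ref{main} applies.
\end{proof}

\section{Discussion}\label{discussion}

We have found the order of growth in $m$ of the worst-case error for all the classes $\W_{k,q,d}$ and $\F_{q,d}$, and for the classes $\B^s_{q,r}$ with $s>d/q$. In every case with sublinear error, the inputs in the lower bound are fixed in advance. So for these classes, showing the learner the whole input sequence improves the worst-case error by at most a constant factor.

We have not tracked how the constants depend on the parameters. Two natural problems are to find the growth in $d$ of the finite numbers $\opt_d(\F_{\infty,d})$ for $d\ge3$, and to decide whether $\opt_2(\F_{\infty,2},m)/\log\log m$ converges.

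MININT solves one convex variational problem per trial, whereas the algorithm of Section \ref{halving} maintains very large nets. It would be interesting to know whether some form of minimum-energy interpolation attains the rates of Theorem \ref{main} for all $q>\max(1,\rho)$.

Finally, one can allow the adversary $\eta$ false labels, as in \cite{xie}. We ask whether the optimal error for each of the bounded classes above is then of order $\opt_p(\F,m)+\eta$ for all $\eta\le m$.

\begin{thebibliography}{99}
\bibitem{attias} I. Attias, S. Hanneke, A. Kalavasis, A. Karbasi, and G. Velegkas, Optimal learners for realizable regression: PAC learning and online learning. \textit{NeurIPS} (2023). arXiv:2307.03848.
\bibitem{bs} M. Sh. Birman and M. Z. Solomyak, Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \textit{Math. USSR-Sbornik} \textbf{2} (1967) 295--317.
\bibitem{brenner} S. C. Brenner and L. R. Scott, \textit{The Mathematical Theory of Finite Element Methods}, 3rd ed. Springer (2008).
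\bibitem{bg} H. Brezis and T. Gallou\"et, Nonlinear Schr\"odinger evolution equations. \textit{Nonlinear Analysis} \textbf{4} (1980) 677--681.
\bibitem{bw} H. Brezis and S. Wainger, A note on limiting cases of Sobolev embeddings and convolution inequalities. \textit{Comm. Partial Differential Equations} \textbf{5} (1980) 773--789.
\bibitem{dg} C. Daskalakis and N. Golowich, Fast rates for nonparametric online learning: from realizability to learning in games. \textit{STOC} (2022). arXiv:2111.08911.
\bibitem{dmm} I. Doron-Arad, I. Mehalel, and E. Mossel, Online realizable regression and applications for ReLU networks. \textit{COLT} (2026). arXiv:2602.19172.
\bibitem{et} D. E. Edmunds and H. Triebel, \textit{Function Spaces, Entropy Numbers, Differential Operators}. Cambridge University Press (1996).
\bibitem{fj} M. Frazier and B. Jawerth, Decomposition of Besov spaces. \textit{Indiana Univ. Math. J.} \textbf{34} (1985) 777--799.
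\bibitem{gsw} J. Geneson, K. Singh, and A. Wang, Online learning of smooth functions on $\R$. arXiv:2604.03525 (2026).
\bibitem{gz} J. Geneson and E. Zhou, Online learning of smooth functions. \textit{Theoretical Computer Science} \textbf{979} (2023) 114203.
\bibitem{kl} D. Kimber and P. M. Long, On-line learning of smooth functions of a single variable. \textit{Theoretical Computer Science} \textbf{148} (1995) 141--156.
\bibitem{lepski} O. V. Lepski, On a problem of adaptive estimation in Gaussian white noise. \textit{Theory Probab. Appl.} \textbf{35} (1990) 454--466.
\bibitem{lgw} P. Liautaud, P. Gaillard, and O. Wintenberger, Minimax adaptive online nonparametric regression over Besov spaces. arXiv:2505.19741 (2025).
\bibitem{littlestone} N. Littlestone, Learning quickly when irrelevant attributes abound: a new linear-threshold algorithm. \textit{Machine Learning} \textbf{2} (1988) 285--318.
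\bibitem{lw} N. Littlestone and M. K. Warmuth, The weighted majority algorithm. \textit{Information and Computation} \textbf{108} (1994) 212--261.
\bibitem{long} P. M. Long, Improved bounds about on-line learning of smooth functions of a single variable. \textit{Theoretical Computer Science} \textbf{241} (2000) 25--35.
\bibitem{moser} J. Moser, A sharp form of an inequality by N. Trudinger. \textit{Indiana Univ. Math. J.} \textbf{20} (1971) 1077--1092.
\bibitem{rs} A. Rakhlin and K. Sridharan, Online nonparametric regression with general loss functions. arXiv:1501.06598 (2015).
\bibitem{stein} E. M. Stein, \textit{Singular Integrals and Differentiability Properties of Functions}. Princeton University Press (1970).
\bibitem{triebel} H. Triebel, \textit{Theory of Function Spaces}. Birkh\"auser (1983).
\bibitem{xie} W. Xie, Worst-case error bounds for online learning of smooth functions. \textit{COLT}, PMLR \textbf{336} (2026) 6858--6884. arXiv:2502.16388.
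\end{thebibliography}

\end{document}
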